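\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\def\algo/{{\scshape Self-Tuning Aggregative Feedback}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Nonconvex Distributed Feedback Optimization without Exponential Stability, Global Lipschitz Bounds, or Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
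In aggregative feedback optimization, a network of dynamical agents uses gradient measurements to reach a steady state that is stationary for a cost coupled through an aggregate of all the states. Carnevale, Mimmo, and Notarstefano solved this problem for globally exponentially stable plants, globally Lipschitz data, and a fixed balanced graph, with gains tuned to these data. We propose a distributed law that uses the same measurements and has nothing to tune. It converges globally for plants that are only asymptotically stable and follow slow references with bounded error, for smooth nonconvex coercive costs of arbitrary growth, and over unbalanced switching digraphs. It keeps isolated local minima asymptotically stable. It also covers the earlier setting, and it converges exponentially when the plants are locally exponentially stable and the limit is nondegenerate. We prove that no choice or adaptation of the gain of a gradient flow covers this class, and that no deterministic causal law does so if the condition on slow references is dropped.
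\end{abstract}

\section{Introduction}

A team of robots often has to settle at a configuration that is good for the team as a whole, although no robot has a model of the cost or of the other robots. In this situation the decay rates and Lipschitz constants needed to tune a controller are rarely known, and they may not exist. We review the related work in two parts, on (i) feedback optimization and (ii) aggregative optimization.

Feedback optimization closes the loop between a stable plant and an optimization method. The standard guarantees ask for an exponentially stable plant and a small enough gain~\cite{menta,hauswirth}. The restriction on the gain can be removed under additional conditions on the plant and the cost~\cite{bianchi1,bianchi2}, or with a model-based estimator~\cite{yousefi}. Input-to-state stable plants can be handled by nonlinear gains designed from their stability estimates~\cite{liujiang}. The work~\cite{he} treats lower-triangular plants with strongly convex costs, and~\cite{zagorowska} adapts the parameters of a centralized controller online. Decreasing and adaptive gains are classical in the integral control of stable linear systems~\cite{logemann,fliegner}.

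Aggregative optimization was introduced in~\cite{li} for agents without dynamics, and a recent gradient-free method is given in~\cite{mehrnoosh}. The work closest to ours is that of Carnevale, Mimmo, and Notarstefano~\cite{cmn}. Their main theorem states that the law \textsc{Aggregative Tracking Feedback} has bounded trajectories, converges to the stationary set of a nonconvex cost, and makes isolated local minima asymptotically stable. It requires uniform global exponential stability of the plants, global Lipschitz bounds, a fixed weight-balanced graph, and two parameters below thresholds that depend on all these data. The event-triggered extension~\cite{pichierri} has the same requirements.

Our main contribution is \algo/, a single distributed law for which these three conclusions hold without the four requirements. No decay rate is imposed on the plants, and no growth bound on the costs. For global convergence it is enough that the critical values of the cost have empty interior, which is true of every smooth cost, or that the plants be locally exponentially stable. The second case contains the setting of~\cite{cmn}. In that case we also obtain exponential convergence to nondegenerate stationary points, although the agents do not coordinate their gains. Two impossibility results show that the law of~\cite{cmn} has to be changed beyond its gain, and that the remaining assumption on plant transients cannot be deleted.

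Several ingredients are borrowed. The compensators are those of~\cite{cmn}, combined with push-sum~\cite{kempe,nedic}. The return mechanism adapts the expanding truncations of stochastic approximation, in the distributed form of~\cite{lei}, to plants whose state cannot be reset. The use of noncritical values as barriers also comes from stochastic approximation~\cite{benaim}, and the comparison with frozen inputs is classical~\cite{hoppensteadt}. What is new is the way a speed limit, clipped measurements, and returns together yield boundedness, and a gain rule that is compatible with both Lyapunov stability and exponential convergence.

Section~\ref{sec:setup} states the problem. Section~\ref{sec:algo} gives the law and the main theorem, which is proved in Section~\ref{sec:analysis}. Section~\ref{sec:limits} examines what can be removed from the design and from the hypotheses. Section~\ref{sec:example} treats a surveillance problem.

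\paragraph*{Notation}
We write $\col(\cdot)$ for stacking, $\otimes$ for the Kronecker product, and $\norm{x}_X$ for the Euclidean distance from $x$ to a set $X$. The symbols $\nabla_1,\nabla_2$ denote partial gradients, and the gradient of a vector map is its transposed Jacobian. For $v=\col(v_1,\dots,v_N)$ we set $\av(v):=\frac1N\sum_i v_i$. The letter $C$ denotes a positive constant that may change from line to line.

\section{Problem Formulation and Preliminaries}
\label{sec:setup}

There are $N$ agents, with states $x_i\in\R^{n_i}$, inputs $u_i\in\R^{m_i}$, and dynamics
\begin{equation}\label{eq:plant}
\dot x_i=p_i(x_i,u_i).
\end{equation}

\begin{assumption}\label{ass:plant}
Each $p_i$ is locally Lipschitz, and there is a $C^1$ map $h_i:\R^{m_i}\to\R^{n_i}$ such that:
\begin{enumerate}[label=(\alph*)]
\item for every constant input $\bar u_i$, the point $h_i(\bar u_i)$ is a globally asymptotically stable equilibrium of~\eqref{eq:plant};
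\item for every initial state and every Lipschitz input with $\dot u_i(t)\to0$, the solution exists on $[0,\infty)$ and, for every $r>0$, is bounded on $\{t\mid\norm{u_i(t)}\le r\}$.
\end{enumerate}
\end{assumption}

Part (b) holds whenever $x_i-h_i(u_i)$ stays bounded under such inputs, for instance when this error is input-to-state stable with respect to $\dot u_i$.

Let $x\in\R^n$, $u\in\R^m$, and $h(u)$ be the stacked vectors. Given local costs $f_i:\R^{n_i}\times\R^d\to\R$ and aggregation rules $\phi_i:\R^{n_i}\to\R^d$, the problem is
\begin{equation}\label{eq:problem}
\min_{x=h(u)}F(x),\qquad F(x):=\sum_{i=1}^N f_i(x_i,\sigma(x)),\qquad \sigma(x):=\frac1N\sum_{i=1}^N\phi_i(x_i).
\end{equation}
We write $J(u):=F(h(u))$ and $\cU:=\{u\mid\nabla J(u)=0\}$. The stationary points of~\eqref{eq:problem} are the pairs $(h(u),u)$ with $u\in\cU$. The chain rule gives $\nabla J(u)=\nabla h(u)\nabla F(h(u))$, where the $i$-th block of $\nabla F(x)$ is
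\begin{equation}\label{eq:gradF}
\nabla_1f_i(x_i,\sigma(x))+\nabla\phi_i(x_i)\frac1N\sum_{j=1}^N\nabla_2f_j(x_j,\sigma(x)).
\end{equation}
As in~\cite{cmn}, agent $i$ measures only $\phi_i(x_i)$, $\nabla\phi_i(x_i)$, $\nabla h_i(u_i)$, and $\nabla f_i(x_i,\hat\sigma_i)$, where $\hat\sigma_i$ is its estimate of $\sigma(x)$. In particular, it measures neither cost values nor the error $x_i-h_i(u_i)$.

\begin{assumption}\label{ass:cost}
The maps $f_i$ and $\phi_i$ are $C^1$, the gradients $\nabla f_i$ and $\nabla F$ are locally Lipschitz, and $J$ is radially unbounded.
\end{assumption}

Agent $i$ hears agent $j\ne i$ at time $t$ when $a_{ij}(t)>0$, and $a_{ii}=0$. It knows its weights $a_{ij}(t)$ and its out-degree $d_i(t):=\sum_ja_{ji}(t)$. We set $\cA:=[a_{ij}]$ and $\cL:=\operatorname{diag}(d_1,\dots,d_N)-\cA$, so the columns of $\cL$ sum to zero.

\begin{assumption}\label{ass:graph}
The weights take values in some interval $[0,\bar a]$. They are right-continuous and piecewise constant, with finitely many switches in bounded time. There are $T_0,\underline a>0$ such that, for every $t\ge0$, the edges $(j,i)$ with $\int_t^{t+T_0}a_{ij}\ge\underline a$ form a strongly connected graph.
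\end{assumption}

For global convergence we use \emph{either one} of the following conditions. The agents need not know which one holds.
\begin{itemize}
\item[(S)] The set $J(\cU)$ of critical values has empty interior.
\item[(E)] For every $r>0$ there are $\rho,\delta_1,\delta_2>0$ such that, for every $i$ and every constant input with $\norm{\bar u_i}\le r$, the solutions of~\eqref{eq:plant} with $\norm{x_i(0)-h_i(\bar u_i)}\le\rho$ satisfy
\[
\norm{x_i(t)-h_i(\bar u_i)}\le\delta_1\exp(-\delta_2t)\norm{x_i(0)-h_i(\bar u_i)}.
\]
\end{itemize}
Condition (S) holds if $J$ is $C^m$, by Sard's theorem. It also holds if $J$ is convex or $\cU$ is countable.

\begin{remark}\label{rem:contains}
The hypotheses of~\cite{cmn} imply Assumptions~\ref{ass:plant}--\ref{ass:graph} and (E), where we read the differentiability of $h_i$ and $\phi_i$ in~\cite{cmn} as continuous differentiability. Only Assumption~\ref{ass:plant}(b) needs an argument, which is given in Appendix~\ref{app:exp}.
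\end{remark}

\section{\algo/}
\label{sec:algo}

Agent $i$ keeps compensator states $w_i,z_i\in\R^d$ and a push-sum weight $y_i\in\R$. For a signal $v$, let $[v](t)$ be the projection of $v(t)$ onto the closed ball with center $v(0)$ and radius $1+t$. We call the signal \emph{unclipped} when $[v](t)=v(t)$. The agent estimates its block of $\nabla J(u)$ by $g_i$, where
\begin{subequations}\label{eq:signals}
\begin{align}
v_i^w&:=[\phi_i(x_i)],\qquad \hat\sigma_i:=(w_i+v_i^w)/y_i,\\
v_i^z&:=[\nabla_2f_i(x_i,\hat\sigma_i)],\qquad \hat\zeta_i:=(z_i+v_i^z)/y_i,\\
g_i&:=\nabla h_i(u_i)\big(\nabla_1f_i(x_i,\hat\sigma_i)+\nabla\phi_i(x_i)\hat\zeta_i\big).
\end{align}
\end{subequations}
The law of~\cite{cmn} is $\dot u_i=-\alpha_1g_i$, with $y_i\equiv1$, no clipping, and compensators accelerated by a factor $1/\alpha_2$. We replace its parameters by three mechanisms.

First, the inputs obey the speed limit
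\[
\nu(t):=(1+t)^{-1/2},
\]
which eventually lets every plant follow its input while still allowing unbounded travel. Second, each agent has an inverse gain $\kappa_i$, which stays bounded only if its input converges exponentially. Third, an input that strays too far makes all agents return to their initial inputs and try again with a larger radius $k_i$. Clipping ensures that the compensators forget such an excursion before the return is over.

Algorithm~\ref{alg} gives the law. Agent $i$ transmits $w_i+v_i^w$, $z_i+v_i^z$, $y_i$, and $k_i$, which is two scalars more than in~\cite{cmn}.

\begin{algorithm}[ht]
\caption{\algo/ for agent $i$}\label{alg}
\emph{Initialization:} any $u_i(0)$; $w_i=z_i=0$; $y_i=\kappa_i=k_i=1$; descent mode.

\emph{Compensators:}
\begin{equation}\label{eq:comp}
\frac{d}{dt}\begin{bmatrix}y_i\\ w_i\\ z_i\end{bmatrix}
=\sum_ja_{ij}\begin{bmatrix}y_j\\ w_j+v_j^w\\ z_j+v_j^z\end{bmatrix}
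-d_i\begin{bmatrix}y_i\\ w_i+v_i^w\\ z_i+v_i^z\end{bmatrix}.
\end{equation}
\emph{Input and gain:}
\begin{align}
\dot u_i&=\begin{cases}
-\dfrac{g_i}{\kappa_i+\norm{g_i}/\nu}&\text{in descent mode},\\[2ex]
-\nu\,\big(u_i(\theta_i)-u_i(0)\big)/k_i&\text{in return mode},
\end{cases}\label{eq:u}\\
\dot\kappa_i&=\norm{\dot u_i}\exp(t/\kappa_i^2).\label{eq:kappa}
\end{align}
\emph{Events:} if $\norm{u_i-u_i(0)}=k_i$, set $k_i\leftarrow k_i+1$. If $a_{ij}>0$ and $k_j>k_i$, set $k_i\leftarrow k_j$. At either event, set $\theta_i\leftarrow t$ and start a new return. Go back to descent mode when $\int_{\theta_i}^t\nu=k_i$, at which time $u_i=u_i(0)$.
\end{algorithm}

To state the result, define the steady-state values of $v^w$ and $v^z$ by
\[
\bar v_i^w(u):=\phi_i(h_i(u_i)),\qquad \bar v_i^z(u):=\nabla_2f_i\big(h_i(u_i),\sigma(h(u))\big).
\]
With $\pi(t,v):=y(t)\otimes\av(v)-v$, the errors are
\[
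\tilde x:=x-h(u),\quad \tilde w:=w-\pi(t,\bar v^w(u)),\quad \tilde z:=z-\pi(t,\bar v^z(u)),\quad \xi:=\col(\tilde x,\tilde w,\tilde z).
\]
We allow all initial conditions in $\cS:=\{(x,u,w,z)\mid\av(w)=\av(z)=0\}$, with the other variables initialized as in Algorithm~\ref{alg}.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:plant}, \ref{ass:cost}, and~\ref{ass:graph} hold. From every initial condition in $\cS$ the closed loop has a solution, and every maximal solution is defined on $[0,\infty)$. These solutions have the following properties.
\begin{enumerate}[label=(\roman*)]
\item If (S) or (E) holds, then finitely many events occur, $(x,u,y,w,z)$ is bounded, $J(u(t))$ converges, and
\begin{equation}\label{eq:limit}
\lim_{t\to\infty}\big(\norm{u(t)}_{\cU}+\norm{\xi(t)}\big)=0.
\end{equation}
\item Let $\bar u$ be a local minimizer of $J$ and an isolated point of $\cU$. For every $\epsilon>0$ there is $\delta>0$ such that each solution with $\norm{u(0)-\bar u}+\norm{\xi(0)}\le\delta$ has no events, satisfies $\norm{u(t)-\bar u}\le\epsilon$ and $\norm{\xi(t)}\le\epsilon$ for all $t\ge0$, and has $(u(t),\xi(t))\to(\bar u,0)$. Neither (S) nor (E) is needed.
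\item Let (E) hold. Suppose that each accumulation point $u^\circ$ of $u(t)$ has a neighborhood in which
\begin{equation}\label{eq:PL}
\norm{\nabla J(u)}^2\ge\mu\,\big(J(u)-J(u^\circ)\big)
\end{equation}
for some $\mu>0$. Then all the $\kappa_i$ are bounded, and $\norm{u(t)-\bar u}+\norm{\xi(t)}\le C\exp(-ct)$ for some $\bar u\in\cU$ and $C,c>0$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof}. On a balanced graph $y_i\equiv1$, and $\xi=0$ describes the same steady states as in~\cite{cmn}. Thus (i) and (ii) are the conclusions of the main theorem of~\cite{cmn}, now for a larger class and for one fixed law. Inequality~\eqref{eq:PL} holds under local strong convexity, and at every nondegenerate stationary point of a $C^2$ cost. Under (E), every solution therefore converges exponentially if $J$ is a Morse function.

\begin{remark}
Unlike the law of~\cite{cmn}, Algorithm~\ref{alg} uses the time elapsed since a common start. Outside case (iii), the $\kappa_i$ may grow without bound, at most like $\sqrt t$. The constants in (iii) depend on the solution. We make no claim about persistent disturbances or time-varying costs.
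\end{remark}

\section{Closed-Loop System Analysis}
\label{sec:analysis}

Assumptions~\ref{ass:plant}--\ref{ass:graph} are in force throughout this section. The argument has three steps.
\begin{enumerate}[label=(\roman*)]
\item We pass to error coordinates and check that the loop is well posed (Section~\ref{sec:reform}).
\item We show that the gradient estimates become exact on each bounded set of inputs, whatever happens outside it, and that the cost eventually cannot climb there (Section~\ref{sec:prep}).
\item We deduce that the returns stop, and then prove convergence, stability, and the rate (Section~\ref{sec:proof}).
\end{enumerate}

\subsection{System Reformulation}
\label{sec:reform}

With $L:=\cL\otimes I_d$, equation~\eqref{eq:comp} reads $\dot y=-\cL y$, $\dot w=-L(w+v^w)$, $\dot z=-L(z+v^z)$. Hence $\sum_iy_i=N$ and $\av(w)=\av(z)=0$ at all times. The next lemma applies to both $w$ and $z$.

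\begin{lemma}\label{lem:net}
There are $\underline y,\lambda_0,C>0$, depending only on the network, such that $\underline y\le y_i(t)\le N$ and the following holds. Let $\dot w=-L(w+v)$ with $\av(w)=0$, let $\bar v$ be a locally Lipschitz signal, and set $\omega:=w-\pi(t,\bar v)$. Then
\begin{equation}\label{eq:omega}
\dot\omega=-L\omega-L(v-\bar v)-\pi(t,\dot{\bar v}),
\end{equation}
and, for $t\ge s$,
\begin{equation}\label{eq:track}
\norm{\omega(t)}\le C\exp(-\lambda_0(t-s))\norm{\omega(s)}+C\int_s^t\exp(-\lambda_0(t-\tau))\big(\norm{v-\bar v}+\norm{\dot{\bar v}}\big)d\tau.
\end{equation}
\end{lemma}

See Appendix~\ref{app:net} for the proof. By construction,
\begin{equation}\label{eq:speed}
\norm{u_i-u_i(0)}\le k_i,\qquad \norm{\dot u_i}\le\nu\le1,\qquad 1\le\kappa_i\le3/\nu.
\end{equation}
For the last bound, note that $\kappa_i\ge2/\nu$ implies $\dot\kappa_i\le\exp(1/4)\nu<\frac32\nu=\frac{d}{dt}(3/\nu)$.

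Between events, mode changes, and graph switches the vector field is continuous, so solutions exist locally. By~\eqref{eq:speed} no counter exceeds $1+t$, so events do not accumulate. On a bounded time interval, $u$ extends to a Lipschitz and eventually constant input, so $x$ is bounded there by Assumption~\ref{ass:plant}(b). The other variables are bounded there by Lemma~\ref{lem:net} and~\eqref{eq:speed}. Maximal solutions are therefore defined on $[0,\infty)$.

Let $e:=g-\nabla J(u)$ be the gradient error. The definitions give
\begin{equation}\label{eq:ident}
\hat\sigma_i-\sigma(h(u))=\frac{\tilde w_i+v_i^w-\bar v_i^w(u)}{y_i},\qquad
\hat\zeta_i-\av(\bar v^z(u))=\frac{\tilde z_i+v_i^z-\bar v_i^z(u)}{y_i}.
\end{equation}
Suppose that $\norm u\le r$ and $\norm\xi\le1$. For large $t$ the signal $v^w$ is then unclipped. By~\eqref{eq:ident} each $\hat\sigma_i$ is bounded, so $v^z$ is also unclipped for large $t$. Whenever both are unclipped in this region, we have, with $C$ depending only on $r$ and the problem data,
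\begin{subequations}\label{eq:local}
\begin{align}
\norm{v^w-\bar v^w(u)}&\le C\norm{\tilde x},&\norm{v^z-\bar v^z(u)}&\le C(\norm{\tilde x}+\norm{\tilde w}),\label{eq:localv}\\
\norm e&\le C\norm\xi,&\norm{\dot\xi}&\le C(\norm\xi+\norm{\dot u}).\label{eq:locale}
\end{align}
\end{subequations}
Indeed,~\eqref{eq:localv} follows from~\eqref{eq:ident} and local Lipschitz continuity. Comparing~\eqref{eq:signals} with~\eqref{eq:gradF} then gives $\norm{g-\nabla h(u)\nabla F(x)}\le C\norm\xi$, and the bound on $e$ follows because $\nabla F$ is locally Lipschitz. The bound on $\dot\xi$ holds almost everywhere. It follows from $p_i(h_i(u_i),u_i)=0$, from~\eqref{eq:omega}, and from the fact that the time derivatives of $h(u)$, $\bar v^w(u)$, and $\bar v^z(u)$ are at most $C\norm{\dot u}$ in norm.

\subsection{Preparatory Results}
\label{sec:prep}

The first lemma takes the place of a quadratic Lyapunov function for the plants.

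\begin{lemma}\label{lem:plant}
Let $(x^l,u^l)$, $l\in\mathbb N$, be solutions of~\eqref{eq:plant} on intervals $[s_l,t_l]$, all contained in one compact set, and let the Lipschitz constants of the $u^l$ tend to zero. If $t_l-s_l\to\infty$ or $\tilde x^l(s_l)\to0$, then $\tilde x^l(t_l)\to0$.
\end{lemma}

See Appendix~\ref{app:plant} for the proof. The next result does not assume that $u$ is bounded.

\begin{lemma}\label{lem:slow}
Let~\eqref{eq:plant} and~\eqref{eq:comp} be driven by any input with $\norm{\dot u_i}\le\nu$ for all $i$. If $t_l\to\infty$ and $u(t_l)$ is bounded, then $\xi(t_l)\to0$ and $e(t_l)\to0$.
\end{lemma}

See Appendix~\ref{app:slow} for the proof. Under (E) this has a quantitative form.

\begin{lemma}\label{lem:exp}
Let (E) hold, and fix a closed-loop solution and $r>0$. There are $C,\lambda,T>0$ such that, on every interval that starts at a time $s\ge T$ and on which $\norm u\le r$,
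\[
\norm\xi+\norm e\le C\eta,\qquad\text{where}\quad\dot\eta=-\lambda\eta+\norm{\dot u},\quad\eta(s)=\norm{\xi(s)}.
\]
\end{lemma}

See Appendix~\ref{app:exp} for the proof.

A \emph{descent interval} is an interval in whose interior all agents are in descent mode. On such an interval, set $D:=-g^\top\dot u$ and $K:=\max_i\kappa_i$, and write $J$ for $J(u(t))$. From~\eqref{eq:u} and~\eqref{eq:speed},
\begin{equation}\label{eq:D}
\dot J\le-D+\norm e\norm{\dot u},\qquad D\ge\sum_i\kappa_i\norm{\dot u_i}^2,\qquad D\ge\frac{\norm g^2}{K+\norm g/\nu}\ge\frac{\nu\norm g^2}{3+\norm g}.
\end{equation}
Since $\norm{\dot u}\le\sqrt N\nu$, for each $\delta>0$ there is $\delta'>0$, depending only on $\delta$ and $N$, such that
\begin{equation}\label{eq:decrease}
\norm{\nabla J(u)}\ge\delta\ \text{ and }\ \norm e\le\delta'\quad\Longrightarrow\quad\dot J\le-\delta'\nu.
\end{equation}

For a given solution, let $\cB$ be the set of agents whose $\kappa_i$ is bounded, and let $b:=\sum_{i\in\cB}\norm{\dot u_i}$. Integrating~\eqref{eq:kappa} shows that, for some $\beta>0$,
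\begin{equation}\label{eq:b}
\int_0^\infty\exp(\beta t)\,b(t)\,dt<\infty.
\end{equation}
Thus each agent either has a vanishing gain or has an input that settles exponentially. This is why the gains need no coordination.

\begin{lemma}\label{lem:climb}
Fix a closed-loop solution and a compact set $Q\subset\R^m$. Suppose that $J(\cU\cap Q)$ has empty interior or that (E) holds. For every $\epsilon>0$ there is $T$ such that
\[
J(u(t))\le J(u(s))+\epsilon
\]
for every descent interval $[s,t]\subset[T,\infty)$ on which $u\in Q$. Under (E), with $\eta$ and $\lambda$ as in Lemma~\ref{lem:exp}, there is also $C_1>0$ such that, on these intervals,
\begin{equation}\label{eq:energy}
\tfrac{d}{dt}(J+\eta^2)\le-\tfrac12D-\lambda\eta^2+C_1b.
\end{equation}
\end{lemma}

See Appendix~\ref{app:climb} for the proof.

\subsection{Proof of Theorem~\ref{th:main}}
\label{sec:proof}

Existence and completeness were shown in Section~\ref{sec:reform}.

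\emph{Part (i): the returns stop.} Suppose that the counters are unbounded. For $k\ge2$, let $t_k$ be the first time at which some counter equals $k$. The agent that first reaches $k+1$ must acquire the value $k$, complete its return, and then travel a distance $k$. Hence
\begin{equation}\label{eq:gap}
t_{k+1}-t_k\ge\int_{t_k}^{t_{k+1}}\nu\ge2k,\qquad\norm{u(t_{k+1})-u(0)}\ge k.
\end{equation}
By Assumption~\ref{ass:graph}, the set of agents with counter at least $k$ gains a member in every window of length $T_0$ after $t_k$, until it contains all agents. Let $T_1:=NT_0$ and $k>T_1$. By~\eqref{eq:gap}, every agent acquires the value $k$ during $[t_k,t_k+T_1]$. It ends its return at a time $t$ with
\[
k\le\int_{t_k}^t\nu\le k+T_1\nu(t_k)<2k,
\]
which is before $t_{k+1}$. Let $s_k$ be the last of these $N$ times. Then $[s_k,t_{k+1}]$ is a descent interval, and $\norm{u_i(s_k)-u_i(0)}\le T_1\nu(t_k)\to0$.

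Choose $r>\norm{u(0)}$ such that $J\ge J(u(0))+2$ on the sphere $\norm u=r$. For all large $k$, by~\eqref{eq:gap}, the input reaches this sphere during $[s_k,t_{k+1}]$. Up to the first time it does so, it stays in the ball of radius $r$, and $J$ increases by more than $1$. This contradicts Lemma~\ref{lem:climb}. So the counters are bounded and there are finitely many events. By~\eqref{eq:speed}, $u$ is bounded. Since $\int_0^\infty\nu=\infty$, the last return ends in finite time.

\emph{Part (i): convergence.} Lemma~\ref{lem:slow} now gives $\xi\to0$ and $e\to0$, so $(x,y,w,z)$ is bounded. Lemma~\ref{lem:climb} gives $\limsup J\le\liminf J$, so $J$ converges.

Suppose that $\norm{\nabla J(u(\tau_l))}\ge2\delta>0$ along a sequence $\tau_l\to\infty$. By~\eqref{eq:speed} and uniform continuity, there is $\Delta>0$, independent of $l$, such that $\norm{\nabla J(u(t))}\ge\delta$ as long as $0\le\int_{\tau_l}^t\nu\le\Delta$. By~\eqref{eq:decrease}, for all large $l$ the cost falls by at least $\delta'\Delta$ over this interval. This is incompatible with the convergence of $J$. Hence $\nabla J(u(t))\to0$, and~\eqref{eq:limit} follows because $u$ is bounded.

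\emph{Part (ii).} Normalize $J(\bar u)=0$, and let $Q$ be the closed ball with center $\bar u$ and radius $\epsilon$. We may take $\epsilon<1/2$ so small that $J>0$ and $\nabla J\ne0$ on $Q\setminus\{\bar u\}$. For a solution with $\delta<\epsilon$, let $t^*\le\infty$ be the first time at which $\norm{u-\bar u}$ or $\norm\xi$ equals $\epsilon$.

No event occurs before $t^*$, because $\norm{u_i-u_i(0)}<1$. After reducing $\epsilon$, no clipping occurs before $t^*$ either. Indeed, $\phi_i(x_i)$ stays within $1/2$ of $\bar v_i^w(\bar u)$, and then, by~\eqref{eq:ident}, $\nabla_2f_i(x_i,\hat\sigma_i)$ stays within $1/2$ of $\bar v_i^z(\bar u)$. So~\eqref{eq:local} and~\eqref{eq:D} hold on $[0,t^*)$, with constants independent of the solution.

Fix $\ell\in(0,\min_{\partial Q}J)$. The gradient of $J$ is bounded away from zero on $Q\cap\{J=\ell\}$. By~\eqref{eq:locale} and~\eqref{eq:decrease}, there is $\epsilon_1\in(0,\epsilon)$ such that, before $t^*$,
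\begin{equation}\label{eq:barrier}
J=\ell\ \text{ and }\ \norm\xi\le\epsilon_1\quad\Longrightarrow\quad\dot J<0.
\end{equation}
Next, there is $\epsilon_2\in(0,\epsilon_1)$ such that, for every solution and every $T<t^*$,
\begin{equation}\label{eq:total}
\norm{\xi(T)}\le\epsilon_2\ \text{ and }\ \nu(T)\le\epsilon_2\quad\Longrightarrow\quad\norm\xi\le\epsilon_1\ \text{ on }[T,t^*).
\end{equation}
To see this, let $\epsilon_2\to0$. By Lemma~\ref{lem:plant}, the supremum of $\norm{\tilde x}$ on $[T,t^*)$ tends to zero uniformly over such solutions and times $T$. By~\eqref{eq:track} and~\eqref{eq:localv}, the same is true of $\tilde w$, and then of $\tilde z$.

Fix $T$ with $\nu(T)\le\epsilon_2$, and let $V:=J+\norm\xi^2$. On $[0,t^*)$, inequalities~\eqref{eq:locale} and~\eqref{eq:D} give
\[
\dot V\le-\norm{\dot u}^2+C\norm\xi\norm{\dot u}+C\norm\xi^2\le C\norm\xi^2\le CV.
\]
For small $\delta$ we thus have $V\le\frac12\min\{\ell,\epsilon_2^2\}$ up to time $\min\{T,t^*\}$, which forces $t^*>T$. On $[T,t^*)$, implication~\eqref{eq:total} gives $\norm\xi\le\epsilon_1$, and then~\eqref{eq:barrier} gives $J\le\ell$. Hence $t^*=\infty$.

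Finally, $J(\cU\cap Q)=\{0\}$, so Lemma~\ref{lem:climb} applies to $Q$. The convergence argument of part (i) then yields $(u,\xi)\to(\bar u,0)$.

\emph{Part (iii).} Let $J_\infty:=\lim J$. The accumulation points of $u$ form a compact set on which $J=J_\infty$. Hence, for a single $\mu>0$, we have $\norm{\nabla J(u)}^2\ge\mu(J-J_\infty)$ for all large $t$. Fix $T$ such that this inequality, Lemma~\ref{lem:exp}, and~\eqref{eq:energy} hold on the descent interval $[T,\infty)$. Define
\[
B(t):=C_1\int_t^\infty b,\qquad W:=J-J_\infty+\eta^2+B.
\]
By~\eqref{eq:b}, $B\le C\exp(-\beta t)$. By~\eqref{eq:energy}, $\dot W\le-\frac12D-\lambda\eta^2$. Since $\dot u\to0$, we have $\eta\to0$ and $W\to0$, so $W\ge0$.

Let $Z:=(\norm g^2+\eta^2)^{1/2}$. From $\norm e\le C\eta$ we get $W-B\le C_2Z^2$ for some $C_2\ge1$. From~\eqref{eq:D} and $K\ge1$ we get
\[
-\dot W\ge\min\{\tfrac12,\lambda\}\,\frac{Z^2}{K+Z/\nu}.
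\]
The right-hand side increases with $Z$. We may therefore replace $Z$ by $(\max\{W-B,0\}/C_2)^{1/2}$, which is at most $\sqrt W$. For some $c\in(0,\beta/2]$ this gives
\[
\dot W\le-c\,\frac{W-B}{\Lambda},\qquad\Lambda:=K+\sqrt W/\nu\ge1.
\]
Let $A(t):=c\int_T^t\Lambda^{-1}\le\beta t/2$. Then $\frac{d}{dt}(W\exp A)\le cB\exp A\le C\exp(-\beta t/2)$, and so $W\le C\exp(-A)$.

We use this bound twice. First, $\Lambda\le C/\nu$ by~\eqref{eq:speed}, so $W\le C\exp(-c'\sqrt t)$ for some $c'>0$. Hence $\sqrt W/\nu$ is bounded and $\Lambda\le CK$. Second, since $K$ is nondecreasing, there is $c_1>0$ with
\[
W(t)\le C\exp\big(-c_1t/K(t)\big).
\]
Since $\norm{\dot u}^2\le D\le-2\dot W$, we have $\int_l^{l+1}\norm{\dot u}\le\sqrt{2W(l)}$ for every integer $l\ge T$. Also, $\dot K\le\norm{\dot u}\exp(t/K^2)$ almost everywhere. Therefore
\[
K(l+1)-K(l)\le C\exp\Big(\frac{l+1}{K(l)^2}-\frac{c_1l}{2K(l)}\Big).
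\]
If $K\to\infty$, the exponent is eventually at most $-c_1l/(4K(l))\le-c_1l/(12\sqrt{1+l})$. The increments of $K$ are then summable, which is a contradiction. So $K$ is bounded and $\cB$ contains every agent. By~\eqref{eq:b}, $u$ converges exponentially and $\eta$ decays exponentially. By Lemma~\ref{lem:exp}, so does $\xi$. The limit of $u$ lies in $\cU$ by part (i). \hfill$\square$

\section{Limits of Tuning-Free Laws}
\label{sec:limits}

We first show that neither the returns nor Assumption~\ref{ass:plant}(b) can be omitted. One agent is enough. Let $N=1$, $\phi=0$, $u\in\R$, $x=\col(x_a,x_b)\in\R^2$, $h(u)=\col(u,u)$, and $f=f(x)$. The only informative measurement is then $\nabla f(x(t))$.

A \emph{law} is any deterministic causal map from this signal to a continuous input on $[0,\infty)$ with $u(0)=0$. It \emph{succeeds} on a plant and a cost if every closed-loop solution is bounded and satisfies $\nabla J(u)\to0$. We denote by $u^\star$ its response to the constant signal $\col(-1,0)$.

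\begin{proposition}\label{prop:no}
\begin{enumerate}[label=(\roman*)]
\item Suppose that a law succeeds on the plant $\dot x=h(u)-x$ for every smooth $f$ such that $J$ is convex and radially unbounded. Then $\liminf u^\star<\limsup u^\star=+\infty$.
\item Every law fails on some instance that satisfies (S), (E), and all of Assumptions~\ref{ass:plant} and~\ref{ass:cost} except~\ref{ass:plant}(b). One can take $f$ convex with globally Lipschitz gradient, and a plant whose state is bounded under bounded inputs.
\end{enumerate}
\end{proposition}

A law $\dot u=-\alpha(t)g$ with $\alpha(t)\ge0$ has a nondecreasing response $u^\star$, however $\alpha$ is scheduled or adapted. By (i), no such law has property (i) of Theorem~\ref{th:main}.

\begin{IEEEproof}
In each case we construct an instance in which the input $u^\star$ produces the measurement $\col(-1,0)$ at all times. Then $u^\star$ is a closed-loop input. For $R\ge0$, let $f_R$ be a smooth convex function of $x_a$ alone that equals $-x_a$ for $x_a\le R+1$ and has slope $1$ for large $x_a$.

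Suppose first that $R:=\sup u^\star<\infty$. Take the linear plant, $x(0)=0$, and $f=f_R$. Then $x_a\le R$ and $\nabla J(u^\star)\equiv-1$, so the law fails. For both claims we may thus assume $\limsup u^\star=+\infty$.

(i) Suppose that $u^\star\to+\infty$, and drive the linear plant from $x(0)=\col(0,1)$. Then $x_a\to\infty$ and $x_b-x_a=\exp(-t)$. The trajectory is therefore a closed set disjoint from the diagonal. Choose a smooth function $\chi$ that equals $1$ near the trajectory and $0$ on the diagonal, and let $f:=-\chi x_a+(1-\chi)x_a^2$. Then $J(u)=u^2$, while the unbounded signal $u^\star$ is a closed-loop input.

(ii) Choose times $1\le t_1<t_2<\cdots\to\infty$ and $\Delta_k\in(0,1)$ such that $u^\star\ge k+1$ on $[t_k-\Delta_k,t_k]$. Choose smooth positive functions $\psi$ and $c\le1$ on $\R$ such that, for all $k\ge1$,
\[
\psi(s)>(k+t_k)/\Delta_k\ \text{ for }s\ge k+1,\qquad c(s)\le2^{-k}/t_{k+1}\ \text{ for }s\ge k-1.
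\]
Consider the plant
\[
\dot x_a=c(x_b)\tanh(u-x_a),\qquad\dot x_b=c(x_b)\tanh(u-x_b)+\psi(u)\max\{u-x_b,0\}.
\]
Each component moves toward $u$. On compact sets its speed is at least a constant times its distance from $u$. This gives Assumption~\ref{ass:plant}(a), condition (E), and bounded states under bounded inputs.

Apply $u^\star$ from $x(0)=0$. We always have $x_b(t)\ge-t$. On $[t_k-\Delta_k,t_k]$ we have $\dot x_b>(k+t_k)/\Delta_k$ whenever $x_b\le k$, so $x_b(t_k)\ge k$. The choice of $c$ then keeps $x_b\ge k-1$ on $[t_k,t_{k+1}]$, and $x_a$ changes by at most $2^{-k}$ there. Hence $x_a\le R:=t_1+1$ at all times. With $f=f_R$, the unbounded signal $u^\star$ is a closed-loop input.
\end{IEEEproof}

The alternative ``(S) or (E)'' has a different status. Condition (S) can fail for costs of low smoothness~\cite{whitney}, and we do not claim that Algorithm~\ref{alg} converges when both conditions fail. Convergence can still be achieved by an exhaustive search, in the spirit of universal stabilization~\cite{martensson}. The search shares the whole vector $u$ among the agents, so its interest is theoretical.

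\begin{proposition}\label{prop:search}
Suppose that the agents have distinct labels, know $N$, and can relay finite lists of numbers. There is a single law, using the same measurements, under which $(x,u,y,w,z)$ is bounded and~\eqref{eq:limit} holds for every instance satisfying Assumptions~\ref{ass:plant}--\ref{ass:graph}.
\end{proposition}

See Appendix~\ref{app:search} for the proof.

\section{Multi-robot Surveillance}
\label{sec:example}

We take the surveillance cost of~\cite{cmn} and apply it to robots subject to quadratic drag. Robot $i$ has position $q_i\in\R^2$ and a proportional position loop, so that
\[
\ddot q_i=u_i-q_i-\norm{\dot q_i}\dot q_i,\qquad x_i=\col(q_i,\dot q_i),\qquad h_i(u_i)=\col(u_i,0).
\]
Given intruder positions $o_i$, weights $\gamma_1,\gamma_2>0$, and a smooth bounded altitude profile $z_{\rm alt}$, let
\[
f_i=\gamma_1\norm{q_i-o_i}^2-z_{\rm alt}(q_i)+\gamma_2\norm{q_i-\sigma}^2,\qquad\phi_i(x_i)=q_i.
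\]
Assumption~\ref{ass:cost} and (S) hold because the data are smooth and $J$ grows quadratically.

To check Assumption~\ref{ass:plant}, drop the index and set $\tilde q:=q-u$ and $H:=\frac12(\norm{\tilde q}^2+\norm{\dot q}^2)$. Then $\dot H=-\norm{\dot q}^3-\tilde q^\top\dot u$. This gives completeness and, by LaSalle's principle~\cite{khalil}, part (a). The function $\tilde H:=H+\tilde q^\top\dot q/(1+\norm{\tilde q}^2)^{1/2}$ is radially unbounded, and for $\norm{\dot u}\le1/2$ it satisfies
\[
\tfrac{d}{dt}\tilde H\le-\norm{\dot q}^3+2\norm{\dot q}^2+\tfrac12\norm{\dot q}+1-\tfrac12\norm{\tilde q}.
\]
The right-hand side is negative outside a compact set, which gives part (b). Parts (i) and (ii) of Theorem~\ref{th:main} therefore apply. On flat terrain, where $z_{\rm alt}=0$, the cost $J$ is strongly convex, and Algorithm~\ref{alg} makes its minimizer stable and globally attractive.

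On the same flat terrain and a fixed balanced graph, the law of~\cite{cmn} becomes
\[
\dot u_i=-\alpha_1\big(2\gamma_1(q_i-o_i)+z_i\big),\qquad\av(z)=0.
\]
Linearize at the optimal configuration and average over the agents. The averaged deviations obey $\ddot q=u-q$ and $\dot u=-2\alpha_1\gamma_1q$, with characteristic polynomial $s^3+s+2\alpha_1\gamma_1$ in each coordinate. This polynomial has exactly one real root, which is negative, and its roots sum to zero. The other two roots thus have positive real part. Under that law, the optimal configuration is unstable for \emph{every} $\alpha_1,\alpha_2>0$.

\section{Conclusion}

We gave a distributed feedback law without tuning parameters for nonconvex aggregative problems. It retains global convergence and the stability of isolated minima without exponential stability, global Lipschitz bounds, or a fixed balanced network, and it converges exponentially in the nondegenerate case. We also showed that any deterministic law with this scope must be able to turn back, and that stability under constant inputs alone is not enough for such a law to exist.

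\appendices

\section{Proof of Lemma~\ref{lem:net}}
\label{app:net}

The matrix $-\cL$ has nonnegative off-diagonal entries and zero column sums, so its transition matrix $\Phi(t,s)$ is column stochastic. Let $\bar d:=N\bar a$. Since $\bar dI-\cL\ge\cA\ge0$ entrywise, the Peano--Baker series gives
\[
\Phi(t+T_0,t)\ge\exp(-\bar dT_0)\Big(I+\int_t^{t+T_0}\cA\Big).
\]
In a product of such factors over consecutive windows, the set of nodes reached from a given node through entries at least $\min\{1,\underline a\}$ grows at each factor, until it contains all nodes. Hence every entry of $\Phi(t+NT_0,t)$ is at least $\epsilon_0:=(\exp(-\bar dT_0)\min\{1,\underline a\})^N$.

It follows that $y_i(t)\ge N\epsilon_0$ for $t\ge NT_0$, while $y_i(t)\ge\exp(-\bar dNT_0)$ earlier. Also $y_i\le\sum_jy_j=N$. Subtracting $\epsilon_0$ from every entry of $\Phi(t+NT_0,t)$ does not change its action on zero-sum vectors. It therefore contracts their $\ell_1$ norm by the factor $1-N\epsilon_0$.

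Differentiating $\omega=w+\bar v-y\otimes\av(\bar v)$ gives~\eqref{eq:omega}. The vector $\omega$ and both forcing terms in~\eqref{eq:omega} have zero average, so variation of constants gives~\eqref{eq:track}.

\section{Proof of Lemma~\ref{lem:plant}}
\label{app:plant}

Suppose that the claim fails. Along a subsequence, $\norm{\tilde x^l(t_l)}\ge\epsilon>0$, $u^l(t_l)\to\bar u$, and $t_l-s_l\to\Delta\in[0,\infty]$. Let $\varphi$ be the flow of the stacked plant with constant input $\bar u$. By global asymptotic stability, its solutions from a compact set stay bounded and converge to $h(\bar u)$ uniformly.

Fix $T>0$ and let $T_l:=\min\{T,t_l-s_l\}$. On $[t_l-T_l,t_l]$ we have $u^l\to\bar u$ uniformly, so Gronwall's inequality gives
\[
x^l(t_l)-\varphi\big(T_l,x^l(t_l-T_l)\big)\to0.
\]
If $\Delta=\infty$, choose $T$ such that $\varphi(T,\cdot)$ maps the given compact set of states to within $\epsilon/2$ of $h(\bar u)$. If $\Delta<\infty$, choose $T>\Delta$. In this case $x^l(s_l)\to h(\bar u)$ by hypothesis, so $\varphi(T_l,x^l(s_l))\to h(\bar u)$ by stability. In both cases $\limsup\norm{\tilde x^l(t_l)}\le\epsilon/2$, a contradiction.

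\section{Proof of Lemma~\ref{lem:slow}}
\label{app:slow}

Let $I_l:=[t_l-t_l^{1/4},t_l]$. On $I_l$ the input varies by $O(t_l^{-1/4})$. So $u$ is bounded on the union of these intervals, and so is $x$, by Assumption~\ref{ass:plant}(b). Lemma~\ref{lem:plant} gives $\tilde x(t_l)\to0$. The same argument applies to any sequence $t_l'\in I_l$, so $\tilde x\to0$ uniformly on $I_l$.

Because of clipping, $v^w$ and $v^z$ are $O(1+t)$. By~\eqref{eq:track} with $\bar v=0$, so are $w$ and $z$. Hence $\tilde w$ and $\tilde z$ are $O(t_l)$ on $I_l$.

For large $l$, the signal $v^w$ is unclipped on $I_l$. Both $v^w-\bar v^w(u)$ and $\frac{d}{dt}\bar v^w(u)$ tend to zero uniformly there. Since $t_l\exp(-\lambda_0t_l^{1/4}/2)\to0$, inequality~\eqref{eq:track} shows that $\tilde w\to0$ uniformly on the second half of $I_l$.

On that half, $\hat\sigma_i-\sigma(h(u))\to0$ uniformly by~\eqref{eq:ident}. So $v^z$ is unclipped there for large $l$, and both $v^z-\bar v^z(u)$ and $\frac{d}{dt}\bar v^z(u)$ tend to zero uniformly. A second use of~\eqref{eq:track} gives $\tilde z(t_l)\to0$. Finally, $e(t_l)\to0$ by~\eqref{eq:locale}.

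\section{Proof of Lemma~\ref{lem:exp}}
\label{app:exp}

Take $\rho,\delta_1,\delta_2$ from (E). By Lemma~\ref{lem:slow}, for large $T$ we have $\norm\xi\le\min\{1,\rho\}$ and no clipping on the intervals in question. Choose $\Delta>0$ with $\delta_1\exp(-\delta_2\Delta)\le1/2$. For $\tau\le t\le\tau+\Delta$ in such an interval, compare $x$ with the solution that starts from $x(\tau)$ under the constant input $u(\tau)$. Both stay in a fixed compact set, so Gronwall's inequality gives
\begin{equation}\label{eq:window}
\norm{\tilde x(t)}\le\delta_1\exp(-\delta_2(t-\tau))\norm{\tilde x(\tau)}+C\int_\tau^t\norm{\dot u}.
\end{equation}
Fix $0<\lambda<\min\{\lambda_0,(\ln2)/\Delta\}$. Iterating~\eqref{eq:window} over consecutive windows of length $\Delta$ gives $\norm{\tilde x}\le C\eta$.

Since $\eta(\tau)\le\exp(\lambda(t-\tau))\eta(t)$ for $\tau\le t$, we have
\[
\int_s^t\exp(-\lambda_0(t-\tau))\eta(\tau)\,d\tau\le\frac{\eta(t)}{\lambda_0-\lambda}.
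\]
Hence~\eqref{eq:track} and~\eqref{eq:local} give, in turn, $\norm{\tilde w}\le C\eta$, $\norm{\tilde z}\le C\eta$, and $\norm e\le C\eta$.

Under the global hypotheses of~\cite{cmn}, solutions of the plant are complete and~\eqref{eq:window} holds with one constant $C$ for all states and all Lipschitz inputs. The same iteration shows that $\tilde x$ is bounded when $\dot u$ is. This proves Remark~\ref{rem:contains}.

\section{Proof of Lemma~\ref{lem:climb}}
\label{app:climb}

Suppose first that $J(\cU\cap Q)$ has empty interior. Choose a finite set $Y\subset\R\setminus J(\cU\cap Q)$ that meets $(c,c+\epsilon)$ for every $c\in J(Q)$. On the compact set $Q\cap J^{-1}(Y)$, the gradient of $J$ is bounded away from zero. By Lemma~\ref{lem:slow} and~\eqref{eq:decrease}, on late descent intervals we have $\dot J<0$ whenever $u$ is in this set. So $J$ cannot cross a level of $Y$ upward, and the claim follows.

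Suppose now that (E) holds, and apply Lemma~\ref{lem:exp} to a ball containing $Q$. By~\eqref{eq:D} and Young's inequality, with $C_1:=(C+2)^2/(4\lambda)$,
\[
\tfrac{d}{dt}(J+\eta^2)\le-D+(C+2)\eta\norm{\dot u}-2\lambda\eta^2\le-D-\lambda\eta^2+C_1\norm{\dot u}^2.
\]
For large $T$, every $i\notin\cB$ has $\kappa_i\ge2C_1$. By~\eqref{eq:D}, these agents contribute at most $D/2$ to the last term. The other agents contribute at most $C_1b$, because $\norm{\dot u_i}\le1$. This proves~\eqref{eq:energy}. Integration gives
\[
J(u(t))\le J(u(s))+\norm{\xi(s)}^2+C_1\int_s^\infty b.
\]
By Lemma~\ref{lem:slow} and~\eqref{eq:b}, the last two terms add up to at most $\epsilon$ when $T$ is large.

\section{Proof of Proposition~\ref{prop:search}}
\label{app:search}

\emph{Rounds.} The agents run~\eqref{eq:comp}, flood $u^0:=u(0)$ through the network, and then work in rounds, each lasting at least one time unit. In round $l$ each agent moves straight, at speed $\nu$, to its block of a commonly known point $u^l$ with $\norm{u^l-u^{l-1}}\le1/l$. It then floods a notice of arrival. When it has all $N$ notices, it samples $g_i$ and floods the sample. When it has the full vector $g^l$ of samples, it starts the next round. By Lemma~\ref{lem:slow}, $g^l-\nabla J(u^l)\to0$ along every subsequence on which $u^l$ is bounded. All agents compute $u^{l+1}$ by the following deterministic rule.

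\emph{Tests.} A \emph{cell} is a connected finite union of closed dyadic cubes in $\R^m$. Any two points of a cell $P$ can be joined in $P$ by a polygonal path of length at most some $\ell_P$. A \emph{candidate} is a triple $(P,a,\vartheta)$ consisting of a cell, a rational point $a\in P$, and a rational $\vartheta>0$. There are countably many candidates.

A \emph{test} started in round $l$ takes a finite $1/l$-net of $\partial P$. For each point $a'$ of the net, it moves within $P$ to $a$, follows such a path to $a'$, and estimates $J(a')-J(a)$ by the Riemann sum of the samples. The test is passed if all estimates are at least $\vartheta$. For a fixed cell, the errors of these estimates tend to zero as $l\to\infty$, because the paths have bounded length and $\nabla J$ is uniformly continuous on $P$. So a candidate that passes infinitely many tests has $\min_{\partial P}J-J(a)\ge\vartheta$. If this inequality is strict, the candidate passes all late tests.

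\emph{Visits.} A \emph{visit} of depth $j\ge1$ to $(P,a,\vartheta)$ begins with one round at $a$ and then repeats two steps.
\begin{enumerate}
\item Test the candidate, and end the visit if the test fails.
\item Take the next entry of a fixed list in which every candidate with cell contained in $P$ occurs infinitely often. Move within $P$ to its base point, and visit it at depth $j+1$.
\end{enumerate}
The visit also ends, together with all its sub-visits, as soon as $\norm{g^l}>1/j$. The rule is a visit of depth $0$ with $P=\R^m$, which performs only the second step and never ends.

\emph{Every depth has an endless visit.} Suppose that a visit of depth $j$, with region $P$, never ends but that all its sub-visits of depth $j+1$ do. The set $M$ of minimizers of $J$ on $P$ is then compact and interior to $P$. For $j=0$ this follows from radial unboundedness, and for $j\ge1$ it follows because infinitely many tests are passed. In particular, $\nabla J=0$ on $M$.

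Take the union of all dyadic cubes of one small side length that meet $M$, and let $P'$ be a connected component of it. For a small enough side, $P'\subset P$ and $\norm{\nabla J}\le1/(2j+2)$ on $P'$. Moreover, $P'$ meets $M$ and $\partial P'$ does not. So some candidate $(P',a',\vartheta')$ satisfies $\min_{\partial P'}J-J(a')>\vartheta'$. This candidate is visited at arbitrarily late rounds. A late enough visit passes all its tests and never sees $\norm{g^l}>1/(j+1)$. It therefore never ends, which is a contradiction.

By induction there is an endless visit at each depth. The one of depth $1$ shows that $u$ is bounded, and together they show that $g^l\to0$. Lemma~\ref{lem:slow} and $\norm{u^l-u^{l-1}}\to0$ then give~\eqref{eq:limit} and the boundedness of the other variables.

\begin{thebibliography}{99}

\bibitem{menta} S.~Menta, A.~Hauswirth, S.~Bolognani, G.~Hug, and F.~D\"orfler, ``Stability of dynamic feedback optimization with applications to power systems,'' arXiv:1810.06079, 2018.

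\bibitem{hauswirth} A.~Hauswirth, S.~Bolognani, G.~Hug, and F.~D\"orfler, ``Timescale separation in autonomous optimization,'' \emph{IEEE Trans. Autom. Control}, 2021, arXiv:1905.06291.

\bibitem{bianchi1} M.~Bianchi and F.~D\"orfler, ``A stability condition for online feedback optimization without timescale separation,'' arXiv:2412.10964, 2024.

\bibitem{bianchi2} M.~Bianchi and F.~D\"orfler, ``Online feedback optimization for monotone systems without timescale separation,'' arXiv:2506.16564, 2025.

\bibitem{yousefi} N.~Yousefi and J.~W. Simpson-Porco, ``Removing time-scale separation in feedback-based optimization via estimators,'' arXiv:2511.03903, 2025.

\bibitem{liujiang} T.~Liu and Z.-P. Jiang, ``Singular perturbation: When the perturbation parameter becomes a state-dependent function,'' preprint, 2024.

\bibitem{he} W.~He, L.~Wang, J.~Fang, Z.-G. Wu, and H.~Su, ``Optimal steady-state regulation of nonlinear systems: A feedback optimization approach,'' arXiv:2610.34360, 2026.

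\bibitem{zagorowska} M.~Zagorowska, L.~Ortmann, G.~Belgioioso, and L.~Imsland, ``Adaptive tuning of online feedback optimization for process control applications,'' arXiv:2604.12863, 2026.

\bibitem{logemann} H.~Logemann and S.~Townley, ``Low-gain control of uncertain regular linear systems,'' \emph{SIAM J. Control Optim.}, vol.~35, 1997.

\bibitem{fliegner} T.~Fliegner, H.~Logemann, and E.~P. Ryan, ``Low-gain integral control of continuous-time linear systems subject to input and output nonlinearities,'' \emph{Automatica}, vol.~39, pp.~455--462, 2003.

\bibitem{li} X.~Li, L.~Xie, and Y.~Hong, ``Distributed aggregative optimization over multi-agent networks,'' \emph{IEEE Trans. Autom. Control}, 2022, arXiv:2005.13436.

\bibitem{mehrnoosh} A.~Mehrnoosh, G.~Speciale, R.~Brumali, G.~Notarstefano, and G.~Bianchin, ``Model-free aggregative cooperative optimization via randomized gradient-free minimization and exploration momentum,'' arXiv:2604.07164, 2026.

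\bibitem{cmn} G.~Carnevale, N.~Mimmo, and G.~Notarstefano, ``Nonconvex distributed feedback optimization for aggregative cooperative robotics,'' \emph{Automatica}, 2024, arXiv:2302.01892.

\bibitem{pichierri} L.~Pichierri, G.~Carnevale, L.~Sforni, and G.~Notarstefano, ``Multi-robot target monitoring and encirclement via triggered distributed feedback optimization,'' arXiv:2409.20399, 2024.

\bibitem{kempe} D.~Kempe, A.~Dobra, and J.~Gehrke, ``Gossip-based computation of aggregate information,'' in \emph{Proc. IEEE FOCS}, 2003.

\bibitem{nedic} A.~Nedi\'c and A.~Olshevsky, ``Distributed optimization over time-varying directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol.~60, 2015.

\bibitem{lei} J.~Lei and H.-F. Chen, ``Distributed stochastic approximation algorithm with expanding truncations: Algorithm and applications,'' arXiv:1410.7180, 2014.

\bibitem{benaim} M.~Bena\"im, ``Dynamics of stochastic approximation algorithms,'' in \emph{S\'eminaire de Probabilit\'es XXXIII}, Springer, 1999.

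\bibitem{hoppensteadt} F.~C. Hoppensteadt, ``Singular perturbations on the infinite interval,'' \emph{Trans. Amer. Math. Soc.}, vol.~123, 1966.

\bibitem{whitney} H.~Whitney, ``A function not constant on a connected set of critical points,'' \emph{Duke Math. J.}, vol.~1, 1935.

\bibitem{martensson} B.~M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Systems Control Lett.}, vol.~6, 1985.

\bibitem{khalil} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed., Prentice Hall, 2002.

\end{thebibliography}

\end{document}
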